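# A\* Sampling Is Instance Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A\* sampling draws an exact sample by running branch and bound on a Gumbel process. Its general runtime guarantee is that of plain rejection sampling and gives no credit for refined bounds. We determine the runtime for arbitrary targets and nested bounds, in any dimension. When splits do not depend on the sampled points, we give a formula for the expected number of iterations that is correct to within one. When they do, the runtime still has the order of the cost of the best piecewise constant rejection sampler chosen in hindsight. We then show that, on every input, no sampler with the same regions and bounds is faster by more than a constant factor, even if it is allowed a fixed total variation error. For a fixed search tree we also prove that A\* sampling needs, on average, at most one iteration more than the adaptive rejection sampler OS\*, and at least half as many.

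## 1 Introduction

A generic exact sampler learns about its target by evaluating the density at points and by bounding it over regions. Its cost depends on how it divides its effort between the two. Adaptive rejection samplers [2, 3] refine a bound after each rejection. A\* sampling, introduced by Maddison, Tarlow and Minka [1], refines wherever the maximum of a Gumbel process might lie. We ask how long this search takes, and whether another use of the same information could be faster.

The main theorem of [1] says that A\* sampling is exact and that its number of iterations is dominated by a geometric variable with mean $1/\rho$. Here $\rho$ is the acceptance probability of rejection sampling under the global bound. Maddison [4] proves this bound for both A\* sampling and OS\* [3], notes that it can be very loose, and compares the two by experiment. The sharper published guarantees that we know of concern unimodal density ratios on the line, where the expected runtime is $O(1+\log(1/\rho))$. This was stated in [5] and proved by Markou [6]; see also [7].

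Lower bounds are known for samplers that select from i.i.d. proposals [8], and in the worst case over classes of densities [9, 10]. Closest to our work, Zhang [11] shows that cached rejection sampling is optimal on every input when the space is finite and all bounds are given in advance. In that model the sampler never decides whether to pay for a better bound. For deterministic search, the classical optimality theorem for A\* is due to Dechter and Pearl [12].

Our starting point is that a run of A\* sampling is a greedy matching between regions and the points of a Poisson process. Adding a point changes the size of such a matching by at most one. Reordering the points changes it by at most a factor of two.

Three difficulties have to be handled. First, the value at which the search stops depends on the same randomness as the search. The matching lets us remove this dependence at the price of one iteration, which gives a formula for the runtime (Theorem 1). Second, splitting at the sampled point makes the tree itself random. We give upper and lower tail bounds that hold for every such rule (Theorem 2). Third, a competing sampler may evaluate wherever it likes and may be tailored to the input. We show that there are always many disjoint places where extra mass could be hidden, and that one query inspects only one of them (Theorems 3 and 4). For a fixed tree the outcome is

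$$\mathbb E[\text{iterations of A* sampling}]\;\le\;1.59\,\mathbb E[\text{queries of any exact sampler}]+2.59$$

on every input. The matching also explains the advantage over OS\* observed in [1, 4] (Theorem 5). All proofs are in the Appendix.

## 2 The Search Tree

Let $\nu$ be a finite nonatomic proposal measure on $\Omega\subseteq\mathbb R^d$, and let $o:\Omega\to[-\infty,\infty)$ be measurable. Write $r=e^{o}$, $\mu(B)=\int_B r\,d\nu$ and $Z=\mu(\Omega)>0$. The target is $\mu/Z$.

The *search tree* is an infinite binary tree of measurable regions with root $\Omega$. The two children of a node partition it, and a child may be empty. We name a node by its region, although distinct nodes may carry the same set. We write $A\preceq B$ if $A$ is $B$ or an ancestor of $B$, and $A\prec B$ for a strict ancestor.

Each node has a bound $M(B)<\infty$, and $m=e^M$. Throughout, bounds are *valid* ($o\le M(B)$ on $B$) and *nested* ($M(B)\le M(A)$ when $A\preceq B$). Valid bounds can be made nested for free by taking the minimum with the parent's bound.

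The top-down construction of [1] gives each node a location $X_B\sim\nu(\cdot\mid B)$ and a truncated Gumbel $G_B$. As in [4], we use the times $T_B=e^{-G_B}$, which satisfy

$$T_B=\sum_{A\preceq B}E_A/\nu(A),\qquad E_A\ \text{i.i.d. }\mathrm{Exp}(1).\tag{1}$$

In one iteration, A\* sampling pops the queued node with the largest $G_B+M(B)$, evaluates $G_B+o(X_B)$, and splits $B$. It stops when no queued priority exceeds the best value found. Let $K$ be the number of iterations. The run uses $K$ likelihood evaluations and at most $2K+1$ bounds.

A *splitting rule* may use the locations at a node and its ancestors, and independent randomness, but not the Gumbel values. It is *blind* if it also ignores the locations. Cutting at a midpoint, at a median of $\nu$, or at an independent draw are blind rules. For a blind rule we condition on its randomness and regard the tree as fixed.

**Definition 1.** The *weight* of a node is $w(B)=\nu(B)m(B)/Z$, so $w(\Omega)=1/\rho$. A *cut* $P$ is the set of nodes obtained from the root by finitely many splits. Let $\sigma(P)$ be the number of splits and $W(P)=\sum_{B\in P}w(B)\ge1$. Define

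$$\Phi=\min_P\{\sigma(P)+W(P)\},$$

$$\Lambda_*=\sum_B\prod_{A\preceq B}\frac{\nu(A)\,m(B)}{Z+\nu(A)\,m(B)},\qquad\qquad \Lambda=\sum_B\prod_{A\preceq B}\frac{\nu(A)\,m(A)}{Z+\nu(A)\,m(A)}.$$

A rejection sampler whose envelope is given by the bounds on $P$ takes $\sigma(P)$ splits to build and $W(P)$ expected evaluations to run. So $\Phi$ is the cost of the best such sampler. The sums $\Lambda_*$ and $\Lambda$ run over all nodes and differ only in which bound appears in the product.

**Lemma 1.** $\Lambda_*\le\Lambda\le\Phi\le\min\{2\Lambda,\,1/\rho\}$.

## 3 Runtime of A\* Sampling

We begin with a fixed tree.

**Theorem 1.** *For a blind splitting rule, any target, and any valid nested bounds,*

$$|\,\mathbb EK-\Lambda_*|\le1.$$

*Moreover, for every cut $P$ and integer $k\ge0$,*

$$\mathbb P\big(K>\sigma(P)+k\big)\le\big(1-1/W(P)\big)^k,\tag{2}$$

*and hence $\mathbb EK\le\Phi$.*

The bound of [1] is the case $P=\{\Omega\}$ of (2). The algorithm meets the corresponding bound for all cuts at once, without knowing which is best. The formula also shows that once the bounds are fixed, the target affects the expected runtime only through $Z$, up to the additive error.

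Here is the idea. Let

$$S=\min_B T_B/r(X_B),\qquad N(s)=\#\{B:T_B\le s\,m(B)\}.$$

Then $S\sim\mathrm{Exp}(Z)$ and $K=N(S)$. If $S$ were independent of the times, (1) would give $\mathbb EK=\Lambda_*$ exactly. Conditioning on $S$ plants one point in the process $\{(X_B,T_B)\}$ and deletes the points that would have beaten it. On average one point is deleted, and each point changes $N$ by at most one.

**Splitting at the sampled point.** The experiments in [1] cut each region at $X_B$. One point can then reshape a whole subtree, and $\Phi$ becomes a random variable determined by the infinite tree. It still governs the runtime from both sides.

**Theorem 2.** *For every splitting rule, all $t>0$ and all $0<\varepsilon\le1/2$,*

$$\mathbb P(K>t\Phi)\le2e^{-t/3},\qquad\qquad\mathbb P(K\le\varepsilon\Phi)\le5\varepsilon\log(9/\varepsilon).$$

*In particular, $\mathbb EK\le6\,(\mathbb E\Phi^2)^{1/2}$.*

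## 4 Optimality of A\* Sampling

Fix $\nu$ and a tree. An *input* is a pair $(o,M)$ with valid nested bounds and $Z>0$.

**Definition 2.** For $0\le\delta<1$, a *$\delta$-sampler* is a randomized algorithm that is given $\nu$, the tree and $M(\Omega)$, and makes adaptive queries of two kinds.

1. An *evaluation* returns $o(x)$ at any chosen point $x$.
2. A *split* of $B$ returns the bounds of both children. It is allowed once all strict ancestors of $B$ have been split.

On every input the algorithm must halt almost surely and return a point whose law is within total variation $\delta$ of the target. We write $Q$ for its number of queries.

All other computation is free, and the returned point need not have been evaluated. The sampler may be designed for one particular input, provided that it remains correct on the others.

**Theorem 3.** *Every $\delta$-sampler satisfies, on every input,*

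$$\mathbb EQ+1\ge(1-1/e)(1-\sqrt\delta)^2\,\Lambda.$$

*Put $C_\delta=\frac e{e-1}(1-\sqrt\delta)^{-2}$. Then:*

*(a) For a blind rule, every input and every $\delta$-sampler on the same tree,*

$$\mathbb EK\le C_\delta(\mathbb EQ+1)+1.$$

*(b) For any rule, let $q$ be the infimum of $\mathbb EQ$ on the given input over all $\delta$-samplers for the realized tree. With probability at least $1-2e^{-t/3}$, we have $K\le2tC_\delta(q+1)$.*

An iteration consists of one evaluation and one split. For a blind rule, the total number of queries of A\* sampling is therefore within a factor $2e/(e-1)<3.17$ of the best exact sampler, up to an additive constant. Allowing a fixed error $\delta<1$ changes only the constants. The theorem also holds if inputs are restricted to tight bounds, $M(B)=\sup_B o$.

The proof reserves disjoint blocks $D_B\subseteq B$ on which $o$ could be raised to $M(B)$. Such a change is invisible until the sampler splits $B$ or evaluates in $D_B$. Raising one set to its upper bound and coupling the two runs is the argument of [11, Lemma 1]. Summing over disjoint blocks follows the idea of block sensitivity [14]. What we add is a way to size the blocks so that all levels of the tree fit into the space together and account for a $1-1/e$ fraction of $\Lambda$.

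**Balanced trees.** A sampler might hope to save work by asking directly for the bound of a deep node. On balanced trees this gains only a constant factor, and the runtime takes a simpler form. Call a node *heavy* if $\nu(B)e^{M(B)}>Z$, and let $H$ be the number of heavy nodes. Ancestors of heavy nodes are heavy. Splitting exactly these nodes shows that, on any tree,

$$\Phi\le2H+1.\tag{3}$$

**Theorem 4.** *Fix a tree in which every child has at least a fraction $\beta>0$ of its parent's $\nu$-mass. Replace splits in Definition 2 by queries that return the bound of any one node. Then every $\delta$-sampler satisfies*

$$\mathbb EQ+1\ge(1-\sqrt\delta)^2\frac{\beta}{1+\beta}\,H.$$

*Moreover $\mathbb EK=\Theta(1+H)$, with constants depending only on $\beta$.*

The heavy nodes play the part of the surely expanded nodes in [12].

## 5 Comparison to Adaptive Rejection Sampling

We consider the version of OS\* that is the main baseline in [1]. It maintains a cut, picks a node $B$ with probability proportional to $w(B)$, and proposes $X\sim\nu(\cdot\mid B)$. It accepts with probability $r(X)/m(B)$ and otherwise splits $B$. Let $K_{\rm OS}$ be its number of proposals.

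**Theorem 5.** *For a blind rule, $\Lambda\le\mathbb EK_{\rm OS}\le\Lambda+1$. The two algorithms can be coupled so that $K/2\le K_{\rm OS}\le2K$ almost surely. Consequently*

$$\tfrac12\,\mathbb EK_{\rm OS}\le\mathbb EK\le\mathbb EK_{\rm OS}+1.$$

Up to an additive constant, the advantage of A\* sampling is thus $\Lambda-\Lambda_*\ge0$. Because the Gumbel values persist, A\* sampling judges the whole path to $B$ by the newest bound $M(B)$. OS\* judges each step by the looser bound it had at the time.

Some additive term is necessary. The Appendix gives an input with $\mathbb EK=55/18$ and $\mathbb EK_{\rm OS}=3$, so the dominance seen in experiments does not hold exactly.

## 6 Examples

The theorems reduce runtime analysis to counting heavy regions. We illustrate this on two questions studied empirically in [1].

Let $\nu$ be uniform on an interval, and let $M$ be defined on all subintervals and monotone under inclusion. For a dyadic subinterval $J$, let $J^+$ be its union with its neighbours of the same length. Let $H^+$ be the number of dyadic $J$ with $\nu(J)m(J^+)>Z$.

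**Lemma 2.** $\mathbb EK=O(1+H^+)$ with a universal constant, both for midpoint splits and for splits at the sampled point.

### 6.1 Peakiness and Modes

Suppose $r$ is monotone on each of $j$ intervals covering the domain, and the bounds are tight. If $J$ and two neighbours on each side lie in one of these intervals, then $r\ge m(J^+)$ on the outermost uphill neighbour. Hence $\nu(J)m(J^+)\le Z$.

At most $5(j+1)$ intervals are therefore counted at each depth, and none at depth $\log_2(1/\rho)$ or more. Both rules have

$$\mathbb EK=O\big(j(1+\log(1/\rho))\big).$$

The case $j=2$ recovers the order of the bound in [6], with a worse constant, and of its dyadic analogue conjectured in [5].

### 6.2 Termwise Bounds

Let $y_1,\dots,y_n$ be i.i.d. standard Gaussians, let $\nu$ be uniform on $[-1,1]$, and let $o(x)=-\frac12\sum_i(x-y_i)^2$. Bounding each term by a constant gives $M(B)=-\frac12\sum_i\operatorname{dist}(y_i,B)^2$. An informal argument in [1] predicts a slowdown of $O(\sqrt n)$ for such bounds.

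**Corollary 1.** *With probability tending to one over the data, midpoint splits give $\mathbb EK=\Theta(\sqrt{n/\log n})$, and splits at the sampled point give $\mathbb EK=O(\sqrt{n/\log n})$.*

## 7 Discussion

Once the proposal, the tree and the bounds are chosen, the order of the search can be improved by at most a constant factor. Larger gains must come from better regions or from more information about the target. A sampler that may assume log-concavity, or that receives nonconstant envelopes, is outside our model and can be much faster.

Two questions remain open. The additive formula and the comparison with OS\* are proved only for blind rules, and we do not know their exact analogues for splits at the sampled point. We also do not know whether $e/(e-1)$ is the best constant in Theorem 3.

# Appendix

Adding the same constant to $o$ and $M$ changes neither the runs nor the quantities in Definition 1, so we take $Z=1$ except in the proof of Corollary 1. We abbreviate $w_B=w(B)$ and set

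$$\pi_B=\prod_{A\preceq B}\frac{w_A}{1+w_A},\qquad\text{so that}\qquad\Lambda=\sum_B\pi_B.$$

Let $\pi_B^-$ be the value of $\pi$ at the parent of $B$, with $\pi^-_\Omega=1$. If $L,R$ are the children of $B$, then

$$w_L+w_R\le w_B,\qquad\qquad w_B(\pi_B^--\pi_B)=\pi_B.\tag{4}$$

For a cut $P$, let $m_P(x)$ be the value of $m$ at the node of $P$ containing $x$.

## Analysis of the Search Tree

### Proof of Lemma 1

Nestedness gives $\Lambda_*\le\Lambda$, and the trivial cut gives $\Phi\le1/\rho$. The minimum defining $\Phi$ is attained, because only finitely many cuts have $\sigma(P)\le1/\rho$.

Fix $n$. Set $\lambda_B=0$ for nodes deeper than $n$, and otherwise

$$\lambda_B=\frac{w_B}{1+w_B}(1+\lambda_L+\lambda_R).\tag{5}$$

Then $\lambda_\Omega$ increases to $\Lambda$ as $n\to\infty$. Upward induction with (4) gives $\lambda_B\le w_B$, and clearly $\lambda_B\le1+\lambda_L+\lambda_R$. Use the first inequality at the nodes of a cut $P$ and the second at the nodes above it. This gives $\lambda_\Omega\le\sigma(P)+W(P)$, so $\Lambda\le\Phi$.

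For $\theta\in(0,1)$, the set $\{B:\pi_B>\theta\}$ is finite and closed under taking ancestors. Splitting these nodes gives a cut $P_\theta$, and $B\in P_\theta$ exactly when $\pi_B\le\theta<\pi_B^-$. By (4),

$$\Phi\le\int_0^1\big(\sigma(P_\theta)+W(P_\theta)\big)\,d\theta=\sum_B\pi_B+\sum_Bw_B(\pi_B^--\pi_B)=2\Lambda.\qquad\square$$

### The Poisson Representation

Facts (i) and (ii) below are from [1, 4]. All four facts hold for every splitting rule.

**(i)** Let $\Pi$ be a Poisson process on $\Omega\times(0,\infty)$ with intensity $\nu\otimes dt$. Let the root *hold* the earliest point. Let every other node hold the earliest point in its region that is later than its parent's. By the strong Markov property and independence on disjoint sets, the held points $(X_B,T_B)$ have the top-down law (1). Null regions hold nothing and have $T_B=\infty$. Every point is held by exactly one node, because only finitely many points precede it.

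**(ii)** The map $(x,t)\mapsto(x,t/r(x))$ sends the points with $r(x)>0$ to a Poisson process with intensity $\mu\otimes ds$, by the mapping theorem [15]. Thus $S\sim\mathrm{Exp}(1)$, and it is attained at a unique point, whose location $X^*\sim\mu$ is independent of $S$. Given $(S,X^*)$, the remaining points form a Poisson process $\Pi_0$ with intensity $\nu\otimes dt$ on $\{t>S\,r(x)\}$.

**(iii)** Almost surely, the popped nodes are exactly those with $T_B\le S\,m(B)$. Hence $K=N(S)$.

To see this, call $T_B/m(B)$ the key of $B$. Keys do not decrease along a path. Let $I$ be the least value of $T_A/r(X_A)$ among nodes popped so far. The algorithm pops the least key while it is below $I$, and it discards a child only if its key is at least $I$.

Let $B^*$ attain $S$. Almost surely no other node has key exactly $S$, because given the regions and locations any two finite times have a joint density. Until $B^*$ is popped we have $I>S$, so the queue contains some $A\preceq B^*$, whose key is at most $S$. Afterwards $I=S$.

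In both phases only keys at most $S$ are popped, and there are finitely many of these. The loop cannot end in the first phase. Finally, a node with key below $S$ and its ancestors are never discarded, and the loop cannot end while one of them is queued.

**(iv)** For every cut $P$ and every $s$,

$$N(s)\le\sigma(P)+\#\{(x,t)\in\Pi:t\le s\,m_P(x)\}.\tag{6}$$

Indeed, there are $\sigma(P)$ nodes above the cut. Any other node $B$ counted by $N(s)$ holds a point with $T_B\le s\,m(B)\le s\,m_P(X_B)$.

## Analysis of A\* Sampling

### Adding One Point

Fix a tree and $s$. For a point set $\Pi'$ with distinct, locally finite times, let $N(s;\Pi')$ be the count obtained by assigning $\Pi'$ to nodes as in (i). The next lemma is a tree version of a familiar stability property of greedy matchings (cf. [13]).

**Lemma 3.** Adding one point to $\Pi'$ increases $N(s;\Pi')$ by $0$ or $1$.

*Proof.* Only the finitely many points with $t\le s\,m(\Omega)$ matter. Process them in order of time. For $(x,t)$, find the first unmarked node $B$ on the path of nodes containing $x$, and mark it if $t\le s\,m(B)$.

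By induction, this marks exactly the counted nodes. If $B$ holds no earlier point, then it holds $(x,t)$ and the two tests agree. If $B$ holds an earlier point, then $t>T_B>s\,m(B)$. In that case nothing is marked, and the descendant of $B$ that holds $(x,t)$ is not counted.

Now run the procedure without and with the extra point, and call the marked sets $O$ and $O'$. Both are closed under taking ancestors. We claim that $O\subseteq O'$ and $|O'\setminus O|\le1$ throughout. This is true just after the extra point is processed.

A later point is treated identically in the two runs unless its first node outside $O$ is the single node $B\in O'\setminus O$. Its first node outside $O'$ is then a child $C$ of $B$. If the point fails the test at $B$, it also fails at $C$, since $m(C)\le m(B)$. If it passes, $O$ becomes the old $O'$, while $O'$ gains at most $C$. $\square$

### Proof of Theorem 1

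Given $(S,X^*,\Pi_0)$, let $\Pi_1$ be a fresh Poisson process with intensity $\nu\otimes dt$ on $\{t\le S\,r(x)\}$. Then $\mathbb E|\Pi_1|=\mathbb ES=1$. Given $S$, the union $\Pi'=\Pi_0\cup\Pi_1$ is Poisson on the whole space. So $\Pi'$ is independent of $S$.

By Lemma 3,

$$0\le K-N(S;\Pi_0)\le1,\qquad\qquad0\le N(S;\Pi')-N(S;\Pi_0)\le|\Pi_1|.$$

Both differences have expectation in $[0,1]$, so $|\mathbb EK-\mathbb EN(S;\Pi')|\le1$.

The times $T'_B$ assigned by $\Pi'$ have the law (1) and are independent of $S$. Hence

$$\mathbb P\big(T_B'\le S\,m(B)\big)=\mathbb E\,e^{-T'_B/m(B)}=\prod_{A\preceq B}\frac{\nu(A)m(B)}{1+\nu(A)m(B)},$$

with all three expressions equal to zero when $w_B=0$. Summing over $B$ gives $\mathbb EN(S;\Pi')=\Lambda_*$.

For (2), apply (6) with $s=S$ and write $W=W(P)$. By (ii), given $S$ the count in (6) is $1+\mathrm{Poisson}(S(W-1))$. Averaging over $S$, it equals $1+j$ with probability $(W-1)^j/W^{j+1}$. This is the geometric law with mean $W$. $\square$

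### Proof of Theorem 2

Condition on the entire tree and all its locations. This fixes $\Phi$ and leaves the $E_A$ in (1) i.i.d. So, for deterministic $s$, the conditional law of $N(s)$ is the law it would have for a blind rule with the same regions and bounds. We may therefore estimate it using (i) on a fixed tree, with a fresh Poisson process. The variable $S$ will enter only through union bounds, which need only its unconditional law.

*Upper tail.* The claim is trivial for $t<1$, so let $t\ge1$. Let $P$ attain $\Phi$ and put $a=tW(P)/3\ge t/3$. By (6), the event $N(t/3)>t\Phi$ forces a $\mathrm{Poisson}(a)$ variable to exceed $3a$. By the Chernoff bound, this has probability at most $e^{-(3\log3-2)a}\le e^{-t/3}$. Since $N$ is nondecreasing,

$$\mathbb P(K>t\Phi)\le\mathbb P(S>t/3)+\mathbb P\big(N(t/3)>t\Phi\big)\le2e^{-t/3}.$$

It follows that $\mathbb E(K/\Phi)^2\le\int_0^\infty4te^{-t/3}dt=36$. Cauchy–Schwarz gives the bound on $\mathbb EK$.

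*Lower tail.* Suppose $N(s)=j\le\varepsilon\Phi$. The counted nodes are closed under taking ancestors, so splitting them gives a cut $P$ with $\sigma(P)=j$. This cut has $W(P)\ge\Phi-j\ge\Phi/2$.

Every point with $t\le s\,m_P(x)$ is held above $P$. Otherwise the node $B\in P$ containing it would satisfy $T_B\le t\le s\,m(B)$ and would be counted. So there are at most $j$ such points.

For a fixed $P$, the number of these points is Poisson with mean $b=sW(P)$, and $\mathbb P(\mathrm{Poisson}(b)\le j)\le2^je^{-b/2}$. The number of cuts with $j$ splits is a Catalan number, which is at most $4^j$. Conditionally on the tree,

$$\mathbb P\big(N(s)\le\varepsilon\Phi\big)\le\sum_{0\le j\le\varepsilon\Phi}8^je^{-s\Phi/4}\le9^{\varepsilon\Phi}e^{-s\Phi/4}.$$

Take $s=4\varepsilon\log(9/\varepsilon)$, so that the right side is $\varepsilon^{\varepsilon\Phi}$. Since $K\ge1$, only trees with $\varepsilon\Phi\ge1$ can have $K\le\varepsilon\Phi$, and for these trees the right side is at most $\varepsilon$. Therefore

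$$\mathbb P(K\le\varepsilon\Phi)\le\mathbb P(S<s)+\varepsilon\le s+\varepsilon\le5\varepsilon\log(9/\varepsilon).\qquad\square$$

## Analysis of Arbitrary Samplers

### Hiding Mass in Disjoint Blocks

Fix an input, a finite set $\mathcal B$ of nodes, and disjoint measurable blocks $D_B\subseteq B$ for $B\in\mathcal B$. Put

$$y_B=\nu(D_B)m(B),\qquad\qquad V=\sum_{B\in\mathcal B}\frac{y_B}{1+y_B}.$$

A run *touches* $B$ if it evaluates or returns a point of $D_B$, or if it learns the bound of a strict descendant of $B$ that meets $D_B$.

**Lemma 4.** In either query model, if a $\delta$-sampler always touches at most $Q+1$ nodes of $\mathcal B$, then $\mathbb EQ+1\ge(1-\sqrt\delta)^2V$.

*Proof.* For $\mathcal J\subseteq\mathcal B$, let $r_{\mathcal J}$ equal $m(B)$ on $D_B$ for each $B\in\mathcal J$, and equal $r$ elsewhere. Let

$$m_{\mathcal J}(C)=\max\{m(C),\ \sup\nolimits_Cr_{\mathcal J}\}.$$

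These bounds are valid and nested. Since $r_{\mathcal J}\ge r$, they are tight if the original bounds were tight.

If $m_{\mathcal J}(C)>m(C)$, then $C$ meets some $D_B$ with $B\in\mathcal J$ and $m(B)>m(C)$. Nodes that intersect lie on a common path, so nestedness forces $B\prec C$. In particular, the root bound is unchanged.

Run the sampler on the original and the modified input with the same random seed. If the original run touches no node of $\mathcal J$, the two runs receive the same answers. They then return the same point, which lies outside $D=\bigcup_{B\in\mathcal J}D_B$. On the other hand, the modified target gives $D$ probability at least $\Delta/(1+\Delta)$, where $\Delta=\sum_{B\in\mathcal J}y_B$. Hence

$$\mathbb P(\text{the original run touches a node of }\mathcal J)\ge\frac{\Delta}{1+\Delta}-\delta.$$

Now put each node of $\mathcal B$ in $\mathcal J$ independently with probability $\varepsilon\in(0,1]$. The original run does not depend on $\mathcal J$, so a union bound gives

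$$\varepsilon(\mathbb EQ+1)\ge1-\mathbb E\frac1{1+\Delta}-\delta.$$

For $a\ge1$, $y\ge0$ and $v=y/(1+y)$, we have $\frac y{a+y}\ge\frac va\ge\frac v{a+\varepsilon v}$. Therefore

$$\frac{1-\varepsilon}a+\frac\varepsilon{a+y}=\frac1a-\frac{\varepsilon y}{a(a+y)}\le\frac1a-\frac{\varepsilon v}{a(a+\varepsilon v)}=\frac1{a+\varepsilon v}.$$

Apply this to one summand of $\Delta$ at a time, conditioning on the others. It gives $\mathbb E[1/(1+\Delta)]\le1/(1+\varepsilon V)$, and so

$$\mathbb EQ+1\ge\frac V{1+\varepsilon V}-\frac\delta\varepsilon.$$

If $\delta=0$, let $\varepsilon\to0$. Otherwise put $u=\sqrt\delta/(1-\sqrt\delta)$. If $V\ge u$, the choice $\varepsilon=u/V$ makes the right side $(1-\sqrt\delta)^2V$. If $V<u$, then $(1-\sqrt\delta)^2V<1$ and there is nothing to prove. $\square$

### Proof of Theorem 3

Let $\mathcal B$ consist of the nodes of depth at most $n$. Put $c=e/(e-1)$ and

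$$a_B=\frac{\pi_B^--\pi_B}{c-\pi_B}\le\int_{\pi_B}^{\pi_B^-}\frac{du}{c-u}.$$

Along a path these integrals are over consecutive subintervals of $[0,1]$. So for every node $C$,

$$\sum_{B\preceq C}a_B\le\log\frac c{c-1}=1.$$

Since $\nu$ is nonatomic, each node $C$ of depth $n$ contains disjoint pieces of mass $a_B\nu(C)$, one for each $B\preceq C$. Let $D_B$ be the union of the pieces assigned to $B$. The blocks are disjoint, $D_B\subseteq B$, and $\nu(D_B)=a_B\nu(B)$. By (4),

$$y_B=a_Bw_B=\frac{\pi_B}{c-\pi_B},\qquad\qquad\frac{y_B}{1+y_B}=\frac{\pi_B}c.$$

A run can learn the bound of a strict descendant of $B$ only if it splits $B$. Each evaluated point, and the returned point, lies in at most one block. So at most $Q+1$ nodes are touched. Apply Lemma 4 and let $n\to\infty$. Then $V\to\Lambda/c$, which proves the lower bound.

Part (a) follows from $\mathbb EK\le\Lambda_*+1\le\Lambda+1$. For (b), the lower bound and Lemma 1 give $\Phi\le2\Lambda\le2C_\delta(q+1)$ for every realized tree. Now apply Theorem 2. $\square$

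### Proof of Theorem 4

Weights shrink by a factor of at most $1-\beta$ at each level, so $H$ is finite. Let $\mathcal B$ be the set of heavy nodes and $P$ the cut obtained by splitting them.

From a heavy node $B$, step to its left child, and then follow right children until reaching $P$. Let $D_B$ be the node reached. From any edge of this path we can recover $B$, by climbing until a left edge has been crossed. So the paths are edge-disjoint, and the $D_B$ are distinct nodes of $P$.

The parent $A$ of $D_B$ is heavy and satisfies $B\preceq A$. Thus $y_B\ge\beta\nu(A)m(A)>\beta$, and $V\ge\beta H/(1+\beta)$.

A query for $M(C)$ touches at most one node. If $C$ is at or below a node of $P$, then it meets at most one block. If $C$ is heavy and the query touches $B$, then the path from $B$ to $D_B$ uses the edge entering $C$, and this determines $B$. Lemma 4 gives the lower bound.

A\* sampling is itself an exact sampler with $Q\le3K$ in this model. So $3\,\mathbb EK+1\ge\beta H/(1+\beta)$. Also $1\le\mathbb EK\le2H+1$, by Theorem 1 and (3). $\square$

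## Analysis of OS\*

### Proof of Theorem 5

Take a Poisson process of triples $(x,u,\tau)\in\Omega\times(0,\infty)^2$ with intensity $\nu\otimes du\otimes d\tau$. Scan the triples with $u\le m(\Omega)$ in order of $\tau$. Let $B$ be the node of the current cut that contains $x$, and proceed as follows.

- If $u>m(B)$, ignore the triple.
- If $r(x)<u\le m(B)$, reject $x$ and split $B$.
- If $u\le r(x)$, accept $x$ and stop.

A node $B$ in the cut produces proposals at rate $w_B$, with the correct locations and acceptance probabilities. So this procedure is OS\*.

*The expectation.* Write $\mu_B=\mu(B)\le w_B$. While $B$ is in the cut, it produces rejections at rate $w_B-\mu_B$ and acceptances at rate $\mu_B$. Acceptances outside $B$ occur at rate $1-\mu_B$, whatever the rest of the cut is. By the strong Markov property, $B$ ever produces a proposal with probability

$$\frac{w_B}{1+w_B-\mu_B}\prod_{A\prec B}\frac{w_A-\mu_A}{1+w_A-\mu_A}.$$

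The sum of these probabilities over depths at most $n$ is $k_\Omega$, where $k_B=0$ for deeper nodes and otherwise

$$k_B=g_B(k_L+k_R),\qquad\qquad g_B(x)=\frac{w_B+(w_B-\mu_B)x}{1+w_B-\mu_B}.$$

Let $f_B(x)=w_B(1+x)/(1+w_B)$ be the map in (5). For $0\le x\le w_B$, direct calculation gives

$$g_B(x)-f_B(x)=\frac{\mu_B(w_B-x)}{(1+w_B)(1+w_B-\mu_B)}\ge0,$$

$$g_B(x+\mu_B)-\mu_B=\frac{(w_B-\mu_B)(1+x)}{1+w_B-\mu_B}\le f_B(x).$$

The map $g_B$ is nondecreasing, $\lambda_L+\lambda_R\le w_B$, and $\mu_L+\mu_R=\mu_B$. Upward induction therefore gives $\lambda_B\le k_B\le\lambda_B+\mu_B$. Take $B=\Omega$ and let $n\to\infty$ to obtain $\Lambda\le\mathbb EK_{\rm OS}\le\Lambda+1$.

*The coupling.* Let $S$ and $X^*$ be the time and location of the first triple with $u\le r(x)$. They are independent, with laws $\mathrm{Exp}(1)$ and $\mu$. Define

$$\Pi=\{(X^*,S\,r(X^*))\}\ \cup\ \{(x,Su):(x,u,\tau)\text{ is a triple with }u>r(x),\ \tau<S\}.$$

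Given $(S,X^*)$, the second set is Poisson with intensity $\nu\otimes dt$ on $\{t>S\,r(x)\}$. By (ii), $\Pi$ is a Poisson process with intensity $\nu\otimes dt$, and $S$ is its minimum of $t/r(x)$. Run A\* sampling on $\Pi$.

Form a bipartite graph by joining node $A$ to $(x,t)\in\Pi$ when $x\in A$ and $t\le S\,m(A)$. A\* sampling matches each popped node to the point it holds. OS\* matches each node that produced a proposal to the corresponding point. These are matchings of sizes $K$ and $K_{\rm OS}$. To see that both are maximal, consider any edge between $A$ and $(x,t)$.

For A\* sampling, let $B$ hold the point. If $A\prec B$, then $T_A<t\le S\,m(A)$, so $A$ is matched. If $B\preceq A$, then $t\le S\,m(B)$, so the point is matched.

For OS\*, suppose the point is unmatched. Then its triple was ignored while some node $B\ni x$ was in the cut, so $S\,m(B)<t\le S\,m(A)$. This forces $A\prec B$. Hence $A$ had already been split and is matched.

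Every edge of one maximal matching shares an endpoint with an edge of the other, and each edge has two endpoints. So the sizes are within a factor of two. Finally, $\mathbb EK\le\Lambda_*+1\le\Lambda+1\le\mathbb EK_{\rm OS}+1$. $\square$

### An Input on Which OS\* Is Faster

Let $\nu$ be uniform on $[0,1)$, with midpoint splits and halves $L$ and $R$. Before normalization, let $r=0$ on $L$ and $r=1/2$ on $R$. Let $m=0$ on the strict descendants of $L$ and $m=1$ on all other nodes.

OS\* rejects its first proposal with probability $3/4$. It then makes two proposals in $R$ on average, and one in $L$ with probability $2/3$. So

$$\mathbb EK_{\rm OS}=1+\tfrac34\big(2+\tfrac23\big)=3.$$

For A\* sampling, let $\tau\sim\mathrm{Exp}(1/2)$ be the first time in $R$, so that $S=2\tau$. All points of $R$ up to time $2\tau$ are evaluated, and there are two on average. The number of points of $L$ before $2\tau$ equals $j$ with probability $\frac13(\frac23)^j$, and their times are uniform on $(0,2\tau)$. The first is always evaluated. The second is evaluated exactly when the first precedes $\tau$, and no others are. Hence

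$$\mathbb EK=2+\frac23+\sum_{j\ge2}\frac13\Big(\frac23\Big)^j(1-2^{-j})=\frac{55}{18}.$$

## Details for Section 6

### Proof of Lemma 2

For midpoint splits $H\le H^+$, so Theorem 1 and (3) apply.

For splits at the sampled point, let $I$ be a heavy node. Choose the dyadic $J$ that contains the midpoint of $I$ and satisfies $|J|/2<|I|\le|J|$. Then $I\subseteq J^+$, so $J$ is counted by $H^+$.

Fix $J$, and consider all nodes $I\subseteq J^+$ with $|J|/2<|I|\le|J|$. The topmost ones are disjoint, so there are at most five. Below each of them the others form a chain, because at most one child can be longer than $|J|/2$.

Each split independently falls in the central $40\%$ of its interval with probability $0.4$. Two such splits end the chain, since $0.7^2<1/2$. The waiting time for two successes has second moment $32.5<36$. Conditioning on the topmost nodes, we see that the number of nodes attached to $J$ has $L^2$ norm at most $30$.

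By Minkowski's inequality $\|H\|_2\le30H^+$. Theorem 2 and (3) give $\mathbb EK\le6(1+60H^+)$. $\square$

### Proof of Corollary 1

By the law of large numbers, the following hold with probability tending to one: $|\bar y|\le1/2$, $\sum_i|y_i|\le n$, and at least $n/25$ of the $y_i$ satisfy $|y_i|\ge2$.

Take $\nu$ to be Lebesgue measure, and shift $o$ and $M$ so that $o(x)=-n(x-\bar y)^2/2$. For $n\ge4$ we then have $n^{-1/2}\le Z\le3n^{-1/2}$.

Let $J$ be dyadic with centre $x$ and length $h$, and put $z_i=|y_i-x|$. On an interval of half-width $a$ about $x$, the bound on term $i$ exceeds its value at $x$ by $\frac12\big(z_i^2-(z_i-a)_+^2\big)$. This excess lies in $[0,az_i]$, and it is at least $az_i/2$ when $z_i\ge a$. Taking $a=3h/2$ and $a=h/2$ gives

$$M(J^+)\le o(x)+3nh,\qquad\qquad M(J)\ge o(x)+nh/100.$$

*Upper bound.* If $J$ is counted by $H^+$, then

$$n(x-\bar y)^2/2<3nh+\log(h\sqrt n).$$

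The right side is at most $4nh$, so $O(h^{-1/2})$ intervals of length $h$ are counted. For large $n$ it is negative whenever $h\le(\log n)/(12n)$. Summing over the remaining dyadic lengths gives $H^+=O(\sqrt{n/\log n})$. Lemma 2 now applies to both rules.

*Lower bound.* Choose a dyadic length $h$ with $200\log n\le nh<400\log n$. If $(x-\bar y)^2\le h/100$, then $M(J)\ge nh/200\ge\log n$. Hence $w(J)\ge hn^{3/2}/3>1$. There are $\Omega(h^{-1/2})$ such intervals, so $H=\Omega(\sqrt{n/\log n})$. Theorem 4 with $\beta=1/2$ completes the proof. $\square$
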